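# How Many Knobs Does a Vote Need? Worst-Case Limits of Adaptive Weighted Voting under Token Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model's rollouts can be aggregated by a vote whose weights increase with a quality score. Recent work tunes one parameter of this vote, a Boltzmann temperature, separately for each query, and finds the rate at which the error then falls with the token budget. We determine how far any other parametric family can improve that rate in the worst case. We consider nonnegative, nondecreasing weights chosen before sampling, and atomless scores whose likelihood ratio increases in favor of the correct answer. Suppose that some such vote has error-decay rate $\varepsilon$ per rollout. With $p\ge1$ parameters per query, the best rate that a family can guarantee is of order $\varepsilon^{1+1/(2p)}$ if queries may have $p+2$ answers. It is of order $\varepsilon/\log(1/\varepsilon)$ if they have fewer. Constants depend only on $p$. Score cutoffs attain both rates, and the matching converse holds for every $p$-parameter family, in the sense of VC density, at every rollout count. The Boltzmann family guarantees no positive rate, even with an oracle temperature. If the correct answer is also the likeliest one at every score, the first rate becomes $\varepsilon^{1+1/(2p+1)}$. The Boltzmann family then guarantees order $\varepsilon^2$, as does plain majority voting.

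## 1 Introduction

Test-time compute turns tokens into accuracy by sampling several rollouts and voting on their answers. Self-consistency (SC) counts all rollouts equally (Wang et al., 2023). When rollouts carry scores, the vote can favor high scores (Taubenfeld et al., 2025) or discard low ones (Fu et al., 2026). This choice affects how many rollouts, and hence how many tokens, a given accuracy costs.

**Prior work adapting the voting rule.** Anonymous (2026), which we call the PRICE paper, gives a rollout of score $\phi$ the weight $e^{\tau\phi}$ and chooses the temperature $\tau$ per query. Under regularity conditions, its Theorem 3 shows that the cost–accuracy frontier approaches its ceiling exponentially fast. The exponent is set by the slowest solvable query at that query's best temperature.

**Choosing the family.** That law takes the Boltzmann family as given. A deployer could tune a different parameter, or several. Each added parameter is one more quantity to predict for a new query, so it matters what a given number of parameters can buy. Our question is:

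*With **p adjustable parameters per query**, how close can a family of votes come to **the best weighted vote**, and **which family** comes closest?*

| Family | Monotone queries | Dominant queries |
|---|---|---|
| SC | unbounded | $n_0^2$ |
| Boltzmann, oracle temperature | unbounded | $n_0^2$ |
| Best one-knob family, $K\ge3$ | $n_0^{3/2}$ | $n_0^{4/3}$ |
| Best $p$-knob family, $K\ge p+2$ | $n_0^{1+1/(2p)}$ | $n_0^{1+1/(2p+1)}$ |
| Best $p$-knob family, $2\le K\le p+1$ | $n_0\log n_0$ | $n_0\log n_0$ |

Table 1: Worst-case rollouts per unit of log error, when some weighted vote needs $n_0=1/\varepsilon$ and queries have at most $K$ answers. Entries are tight up to constants depending on $p\ge 1$. Knobs and the two query classes are defined in §2.

Table 1 summarizes the answer. We make three contributions.

First, we give a family that is minimax optimal up to constants. It adapts $p$ score cutoffs and, in the many-answer regime, keeps the step heights fixed. For $p=1$ on monotone queries, it discards rollouts below a cutoff and takes a plurality vote of the rest.

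Second, we prove a matching lower bound for every $p$-knob family. It exhibits a transition at $p=K-1$. With fewer knobs than wrong answers the loss is polynomial, and with at least as many it is logarithmic. A single population witnesses the bound for all families at once.

Third, we show that the temperature is worth no knob in the worst case. The Boltzmann family obeys the lower bound for $p=0$. On dominant queries, replacing the temperature by one cutoff raises the worst-case exponent in the PRICE paper's law from order $\varepsilon^2$ to order $\varepsilon^{4/3}$. With three or more answers, no single knob does better.

## 2 Why the Family of Voting Rules Matters

### 2.1 Rollouts and weighted votes

A query $q$ produces i.i.d. rollouts $(\ell_i,\phi_i,a_i)$. Each has a token length, a score in $[0,1]$, and an answer from a finite set of size at least two. The correct answer is $a^*$. Write
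$$\mu_a(E):=\mathbb P[a_1=a,\ \phi_1\in E],\qquad \mu_*:=\mu_{a^*}.$$
As in the PRICE paper, these measures are assumed atomless.

**Definition 2.1 (Weighted vote).** *A* rule *is a nondecreasing function $w:[0,1]\to[0,\infty)$. After $n$ rollouts it returns an answer maximizing $\sum_{i\le n}w(\phi_i)\mathbf 1\{a_i=a\}$, with ties broken uniformly. Its accuracy is $V_w(n;q)$.*

For a wrong answer $a$, the *lead increment* is $X^a:=w(\phi_1)(\mathbf 1\{a_1=a^*\}-\mathbf 1\{a_1=a\})$. The *rate* of the rule is
$$I_w(q):=\min_{a\ne a^*}\ \sup_{\theta\ge0}\ -\log\mathbb E\,e^{-\theta X^a}.$$
For $w=e^{\tau\phi}$ this is the rate $I_\tau(q)$ of the PRICE paper. Multiplying $w$ by a positive constant changes nothing. With at most $K$ answers, Chernoff's bound gives
$$1-V_w(n;q)\le Ke^{-nI_w(q)}.\tag{1}$$

### 2.2 Monotone and dominant queries

We study scores that rank rollouts in the right order but may be calibrated differently on each query.

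**Definition 2.2 (Query classes).** *A query is* monotone *if*
$$\mu_a(E')\,\mu_*(E)\le\mu_a(E)\,\mu_*(E')$$
*for every wrong answer $a$ and all intervals $E$ below $E'$. It is* dominant *if, in addition, $\mu_a\le\mu_*$ for every $a$. We write $\mathcal M_K(\varepsilon)$ and $\mathcal D_K(\varepsilon)$ for the monotone and the dominant queries that have at most $K$ answers and admit a rule with $I_w(q)\ge\varepsilon$.*

Monotonicity says that the odds of the correct answer against each wrong answer are nondecreasing in the score. The correct answer may still be a minority. Dominance says that it is a likeliest answer at every score.

### 2.3 Families with $p$ knobs

**Definition 2.3 (Knobs).** *A* test *is a condition $w(s')-w(s)>\eta\,w(s'')$, with $s,s',s''\in[0,1]$ and $\eta>0$. A family $\mathcal F$ of rules* has $p$ knobs *if there is a constant $C_{\mathcal F}$ such that any $N\ge1$ tests show at most $C_{\mathcal F}N^p$ patterns of outcomes as $w$ ranges over $\mathcal F$.*

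This covers every family given by a finite formula in $p$ real parameters using arithmetic, $\exp$, $\log$ and case distinctions. Indeed, the real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, a formula with $p$ parameter variables cuts out $O(N^p)$ subsets of any $N$ points (Aschenbrenner et al., 2016, Theorem 1.1). The Boltzmann family therefore has one knob.

Finite unions of $p$-knob families have $p$ knobs, so finite menus are free. Composing every rule with one fixed nondecreasing recalibration of the score is also free.

### 2.4 A temperature can miss a simple rule

The following example already separates the Boltzmann family from a rule with one cutoff, although its scores are exactly uniform.

**Proposition 1.** *For each $\xi\in(0,1/6]$ there is a dominant query with three answers and uniformly distributed scores such that $I_\tau(q)\le2\xi^3$ for every $\tau\ge0$, whereas $w=\xi+\mathbf 1\{\phi>1-\xi^2\}$ has $I_w(q)\ge\xi^2/576$.*

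One wrong answer trails slightly at all scores. The other trails clearly, but only at the very top. Exponential weights attend to one of these two scales at a time.

## 3 The Optimal Rate with $p$ Knobs

Throughout this section $K\ge2$, and $\mathcal S(\varepsilon)$ denotes one of the two query classes:

- $\mathcal S(\varepsilon)=\mathcal M_K(\varepsilon)$, with $p\ge1$ and $k:=2p$;
- $\mathcal S(\varepsilon)=\mathcal D_K(\varepsilon)$, with $p\ge0$ and $k:=2p+1$.

Define
$$\rho(\varepsilon):=\begin{cases}\varepsilon^{1+1/k},&K\ge p+2,\\ \varepsilon/\log(1/\varepsilon),&K\le p+1.\end{cases}$$
The positive constants $c,C,\varepsilon_0$ depend only on $p$ and may change between statements.

### 3.1 Adaptive cutoffs attain the rate

Put $\Lambda:=(4/\varepsilon)^{1/k}$. Let $\beta=0$ for monotone queries and $\beta=1$ for dominant queries. The *cutoff family* consists of the rules
$$w(\phi)=\beta+\sum_{j=1}^p\Lambda^j\,\mathbf 1\{\phi>t_j\},\qquad t_1,\dots,t_p\in[0,1].\tag{2}$$
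Only the cutoffs $t_j$ vary with the query, so the family has $p$ knobs.

**Theorem 1 (Cutoffs suffice).** *Let $0<\varepsilon\le1/2$.*

*(i) Every $q\in\mathcal S(\varepsilon)$ has a rule of the form (2) with*
$$I_w(q)\ge\frac{\varepsilon^{1+1/k}}{1152\,(p+1)^2}.$$

*(ii) If $K\le p+1$, there is a $p$-knob family, depending only on $p$ and $\varepsilon$, that contains for every $q\in\mathcal S(\varepsilon)$ a rule with $I_w(q)\ge c\,\varepsilon/\log(1/\varepsilon)$. Its rules have $p$ cutoffs and step heights from a finite menu.*

*(iii) In the dominant setting, the bound in (i), divided by $K$, holds for the cutoffs defined by $\mathbb P[\phi_1>t_j]=\min\{1,K\Lambda^{-2j}\}$.*

Parts (i) and (ii) choose the cutoffs from the labeled rollout law, just as the PRICE paper's oracle chooses its temperature. Part (iii) needs only quantiles of the query's unlabeled scores.

The proof writes a good rule as a mixture of single cutoffs. On a monotone query, the margin of a cutoff is concave in the correct mass it retains. Jensen's inequality therefore merges a block of cutoffs into one without losing margin against any wrong answer. Only the variance grows.

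### 3.2 No family does better, and the temperature does worse

**Theorem 2 (Lower bound for every family).** *Let $\varepsilon\le\varepsilon_0$. For every family $\mathcal F$ with $p$ knobs there is a query $q\in\mathcal S(\varepsilon)$ such that*
$$1-V_w(n;q)\ge c\,e^{-C\rho(\varepsilon)n}\qquad\text{for all }w\in\mathcal F\text{ and all }n\ge1.$$

The rule may depend on both the query and the count. The proof uses Ramsey's theorem to find scores on which every rule in $\mathcal F$ is nearly a step function with $p$ steps. For $K\ge p+2$, it then places $p+1$ wrong answers at widely separated scales, so that one scale is far from every step.

For the Boltzmann family there are explicit scores on which no step is available.

**Theorem 3 (The temperature is worth no knob).** *There are absolute constants $c,C,\varepsilon_0>0$ with the following properties. Each bound holds for all $n\ge1$, all $\tau\in[0,\infty]$ (where $\tau=\infty$ is best-of-$n$), and any tie rule.*

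*(i) For each $\varepsilon\le\varepsilon_0$, some $q\in\mathcal D_2(\varepsilon)$ has $1-V_\tau(n;q)\ge c\,e^{-C\varepsilon^2n}$.*

*(ii) For each $\delta>0$, some $q\in\mathcal M_2(\varepsilon_0)$ has $1-V_\tau(n;q)\ge c\,e^{-\delta n}$.*

Part (i) is tight, because Theorem 1(i) with $p=0$ gives SC a rate of at least $\varepsilon^2/1152$ on $\mathcal D_K(\varepsilon)$.

### 3.3 What sets the best possible large-budget law

Let $\mathcal Q$ be a countable query population. A policy assigns each query a rule from $\mathcal F$ and a rollout count, possibly at random, before sampling. If $L$ is the resulting token total, the entropic-risk budget of the PRICE paper is
$$\gamma^{-1}\log\mathbb E\,e^{\gamma L}\le b,$$
where $\gamma>0$ and the expectation includes $q\sim\mathcal Q$. Let $R^{\mathcal F}(b)$ be the supremum of the feasible accuracies, and put
$$r(\mathcal F,\mathcal Q):=\liminf_{b\to\infty}-\frac1b\log\big(1-R^{\mathcal F}(b)\big).$$
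For the Boltzmann family on solvable queries, this is the exponent $r^{\rm ad}$ of that paper, under its regularity conditions.

**Theorem 4 (Minimax large-budget law).** *Fix $\gamma>0$, an integer $\ell\ge1$ and $\varepsilon\le\varepsilon_0$. Let $\mathcal F$ range over families with $p$ knobs. Let $\mathcal Q$ range over countable populations in $\mathcal S(\varepsilon)$ whose queries satisfy $\gamma^{-1}\log\mathbb E[e^{\gamma\ell_1}\mid q]\le\ell$. Then*
$$\frac{c\,\rho(\varepsilon)}{\ell}\ \le\ \sup_{\mathcal F}\inf_{\mathcal Q}r(\mathcal F,\mathcal Q)\ \le\ \inf_{\mathcal Q}\sup_{\mathcal F}r(\mathcal F,\mathcal Q)\ \le\ \frac{C\rho(\varepsilon)}{\ell}.$$
*The family of all rules has $r\ge\varepsilon/\ell$ on each of these populations.*

In the last inequality of the display, the family is designed after the population is known. The bound therefore survives any population-wide recalibration, including a pooled rank transform such as the one used by PRICE.

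## 4 Related Work

**Voting rules for test-time compute.** Log-odds weights are optimal for independent binary votes (Nitzan & Paroush, 1982). Kuang et al. (2026) derive likelihood-based weights for LLM rollouts and report that they vary widely across questions. DeepConf filters rollouts by confidence before voting (Fu et al., 2026), so cutoffs are already used in practice. Huang et al. (2025) prove a quadratic separation between the sample complexities of SC and best-of-$n$. These works and the PRICE paper analyze particular rules or families. We optimize over the family itself.

**Quantized hypothesis testing.** The closest mathematical results are those of Bhatt et al. (2021) and Pensia et al. (2022). They show that quantizing each observation to a bounded number of levels costs a logarithmic factor in binary problems, and that this is tight. Our logarithmic regime extends this phenomenon from step functions to all $p$-knob families and to $p+1$ answers. Our two-answer example uses the same idea of spreading information over many scales. Pensia et al. also record the folklore quadratic loss of Scheffé's test, which parallels the loss of SC.

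Their multi-hypothesis bounds, like those of Chierichetti & Kleinberg (2012) for plurality voting, concern growth in the number of alternatives. To our knowledge, the exponents $1+1/(2p)$ and $1+1/(2p+1)$ and the transition at $p=K-1$ are new.

**Ramsey arguments.** Restricting an algorithm to inputs on which only order matters goes back to Yao (1981) and Moran et al. (1985). The principle that $p$ parameters can cut a homogeneous sequence in only $p$ places is familiar from model theory; see the discussion of VC density and dp-rank in Aschenbrenner et al. (2016). Lemma A.6 is an elementary version for monotone weights.

## 5 Conclusion

We determined the worst-case value of $p$ per-query voting parameters, up to constants depending on $p$, for monotone and for dominant queries. Score cutoffs attain this value, while a Boltzmann temperature leaves the worst-case order of SC unchanged.

The results concern nonnegative, nondecreasing weights fixed before sampling. They do not cover sequential stopping or weights refitted to the observed rollouts. Theorem 2 places scores adversarially and may need very fine score resolution. Whether cutoffs beat temperatures on real score distributions is an empirical question that we have not tested.

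## References

Anonymous. Pareto frontier of LLM test-time compute: Adaptive rollouts and voting under token budgets. arXiv:2612.23018, 2026.

M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Transactions of the AMS*, 2016. arXiv:1109.5438.

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 2021.

F. Chierichetti and J. Kleinberg. Voting with limited information and many alternatives. In *SODA*, 2012. arXiv:1110.1785.

Y. Fu, X. Wang, H. Zhang, Y. Tian, and J. Zhao. Deep think with confidence. In *ICLR*, 2026.

B. Huang et al. Sample complexity and representation ability of test-time scaling paradigms. arXiv preprint, 2025.

P. Kuang, Y. Wang, X. Han, Y. Liu, K. Xu, and H. Wang. Optimal aggregation of LLM and PRM signals for efficient test-time scaling. In *ICLR*, 2026.

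S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 1985.

S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 1982.

A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

A. Taubenfeld et al. Confidence improves self-consistency in LLMs. In *Findings of ACL*, 2025.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. In *ICLR*, 2023.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.

A. C. Yao. Should tables be sorted? *Journal of the ACM*, 1981.

## A Proofs

| Result | Proved in |
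|---|---|
| Proposition 1 | A.2 |
| Theorem 1 | A.3 |
| Theorems 2 and 3 | A.4 |
| Theorem 4 | A.5 |

### A.1 Preliminaries: rates from two moments

**Lemma A.1 (Rate from a margin).** *If $|X|\le B$, $\mathbb EX\ge M>0$ and $\mathbb EX^2\le v$, then*
$$\sup_{\theta\ge0}-\log\mathbb Ee^{-\theta X}\ge\min\Big\{\frac{M^2}{4v},\frac M{2B}\Big\}.$$

*Proof.* Take $\theta=\min\{M/(2v),1/B\}$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{-\theta X}\le1-\theta M+\theta^2v\le1-\theta M/2$. ∎

**Lemma A.2 (Error from a small margin).** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. with $|Y|\le1$. Suppose that $v:=\mathbb EY^2\ge\zeta$, that $\mathbb EY\le\frac12\sqrt{\zeta v}$, and that $n\zeta\ge\lambda>0$. Then $S=\sum_iY_i$ satisfies*
$$\mathbb P[S<0]\ge(96+256/\lambda)^{-2}\,e^{-n\zeta/3}.$$

*Proof.* Put $M=(\mathbb EY)_+$ and $\theta=M/v$. Then $\theta\le1/2$ and $\theta M\le\zeta/4\le1/4$. Change the law of each $Y_i$ by the density
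$$f=\frac{1-\theta Y}{1-\theta M}\ge\frac12,\qquad\text{for which}\qquad\mathbb Ef^2=\frac1{1-M^2/v}.\tag{3}$$
Mark the new law with a tilde. Its mean $m$ is at most zero, and we call its variance $\sigma^2$. Then
$$\tilde{\mathbb E}S^2=n\sigma^2+n^2m^2\ge nv/2\ge\lambda/2,$$
$$\tilde{\mathbb E}S^4\le8(3n^2\sigma^4+4n\sigma^2+n^4m^4)\le24(\tilde{\mathbb E}S^2)^2+32\,\tilde{\mathbb E}S^2.$$
Since $\tilde{\mathbb E}S\le0$, we have $(\tilde{\mathbb E}|S|)^2\le4(\tilde{\mathbb E}S_-)^2\le4\,\tilde{\mathbb E}S^2\,\tilde{\mathbb P}[S<0]$. Hölder's inequality gives $(\tilde{\mathbb E}S^2)^3\le(\tilde{\mathbb E}|S|)^2\,\tilde{\mathbb E}S^4$. Together these yield
$$\tilde{\mathbb P}[S<0]\ge\frac{(\tilde{\mathbb E}S^2)^2}{4\,\tilde{\mathbb E}S^4}\ge\frac1{96+256/\lambda}.$$
Finally, $\tilde{\mathbb P}[S<0]^2\le\mathbb P[S<0]\,(\mathbb Ef^2)^n$ by Cauchy–Schwarz, and $\mathbb Ef^2\le(1-\zeta/4)^{-1}\le e^{\zeta/3}$. ∎

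### A.2 Proof for §2.4: the uniform-score example

*Proof of Proposition 1.* Let $g_1=\xi$ and $g_2=\frac12\mathbf 1\{\phi>1-\xi^2\}$. Give $\mu_*$ the density $f_*=1/(3-g_1-g_2)\in[\frac13,\frac12]$, and give $\mu_a$ the density $(1-g_a)f_*$ for $a=1,2$. The three densities sum to one, and the query is dominant.

The stated rule has $\mathbb EX^a\ge\xi^2/6$, $\mathbb E(X^a)^2\le4\xi^2$ and $|X^a|\le2$ for both $a$. Lemma A.1 gives a rate of at least $\xi^2/576$.

Now let $w=e^{-\tau(1-\phi)}$ and $z=\int_0^1w$. Since $\int_0^1w^2\ge z/2$, the moments $M_a=\mathbb EX^a>0$ and $v_a=\mathbb E(X^a)^2$ satisfy
$$v_a\ge z/6,\qquad M_1\le\xi z/2,\qquad M_2\le\xi^2/4.$$
Choose $a=1$ if $z\le\xi$, and $a=2$ otherwise. In both cases $M_a/v_a\le3\xi\le\frac12$ and $M_a^2/v_a\le\frac32\xi^3$. The density (3), with $Y=X^a$, makes $X^a$ centered. By Jensen's inequality, for every $\theta\ge0$,
$$\mathbb Ee^{-\theta X^a}=\tilde{\mathbb E}\big[e^{-\theta X^a}/f\big]\ge e^{-\tilde{\mathbb E}\log f}\ge\frac1{\mathbb Ef^2}\ge1-\tfrac32\xi^3\ge e^{-2\xi^3}.\qquad∎$$

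### A.3 Proofs for §3.1: merging cutoffs

Fix $q\in\mathcal M_K(\varepsilon)$. Put $y=\varepsilon/4$ and $P=\mu_*([0,1])$. For $x\in[0,P]$, define
$$u(x):=\max\{u\in[0,1]:\mu_*((u,1])=x\},\qquad G_a(x):=(\mu_*-\mu_a)((u(x),1]).$$
Thus $G_a(x)$ is the margin over $a$ of the cutoff that retains correct mass $x$. Every upper interval $U\subseteq[0,1]$ satisfies
$$(\mu_*-\mu_a)(U)\le G_a(\mu_*(U)).\tag{4}$$

**Lemma A.3 (Concavity).** *Each $G_a$ is concave, and $G_a(0)=0$.*

*Proof.* We have $u(0)=1$. For $x_1<x_2$, the chord slope of $G_a$ is $1-\mu_a(E)/\mu_*(E)$ with $E=(u(x_2),u(x_1)]$. The next chord to the right corresponds to an interval below $E$. By Definition 2.2, its slope is no larger. ∎

**Lemma A.4 (A good rule as a mixture of cutoffs).** *There is a finite measure $H$ on $[y,P]$ with*
$$\iint\min(x,x')\,dH(x)\,dH(x')=1,\qquad\int G_a\,dH\ge\frac{\sqrt y}3\quad\text{for every wrong }a.\tag{5}$$

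*Proof.* Take $w$ with $I_w(q)\ge\varepsilon$. Since $1-e^{-\varepsilon}>2y$, each wrong $a$ has a $\theta>0$ with
$$\int(1-e^{-\theta w})\,d\mu_*-\int(e^{\theta w}-1)\,d\mu_a\ge2y.$$
In particular $P\ge2y$.

Replace $w$ by $\min\{w,w(u(y))\}$. The first integral falls by at most $y$, and the second does not rise. The left side thus stays at least $y$, which forces $w(u(y))>0$. Rescale $w$ and the tilts $\theta$ so that $w(u(y))=1$. Now $w\le1$ and $v:=\int w^2d\mu_*\ge y$.

Let $M_a=\int w\,d(\mu_*-\mu_a)$. For $z\ge0$ we have $e^z-1\ge z$ and $1-e^{-z}\le z-z^2/(2+z)$. Therefore
$$\theta M_a\ge y+\frac{\theta^2v}{2+\theta}.$$
If $\theta\le1$, then $M_a\ge y/\theta+\theta v/3\ge2\sqrt{yv/3}$. If $\theta>1$, then $M_a\ge v/3$. In both cases $M_a\ge\sqrt{yv}/3$.

For $z\in[0,1)$, put $x_z=\mu_*\{w>z\}\in[y,P]$. Let $H$ be $v^{-1/2}$ times the image of Lebesgue measure under $z\mapsto x_z$. From $w=\int_0^1\mathbf 1\{w>z\}\,dz$ we get $v=\iint\min(x_z,x_{z'})\,dz\,dz'$. By (4) we also get $M_a\le\int_0^1G_a(x_z)\,dz$. These two facts give (5). ∎

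**Lemma A.5 (Rate of a step rule).** *Let $w=\sum_jA_j\mathbf 1\{\phi>u(z_j)\}$ be a finite sum with $A_j>0$ and $z_j\in[0,P]$. If $q$ is dominant, $w$ may instead be any rule. Suppose that, for some $\Theta\ge1$ and every wrong $a$,*
$$\mathbb EX^a\ge\frac{\sqrt y}3,\qquad\|w\|_{L^2(\mu_*)}\le(p+1)\sqrt\Theta,\qquad\max w\le(p+1)\sqrt{\Theta/y}.$$
*Then $I_w(q)\ge y/(72(p+1)^2\Theta)$.*

*Proof.* By Lemma A.1, it suffices to show that $\int w^2d\mu_a\le\int w^2d\mu_*$. This is immediate for dominant queries.

Otherwise, order the steps so that $z_1\ge z_2\ge\cdots$. Then
$$\int w^2\,d(\mu_*-\mu_a)=\sum_jb_jA_jG_a(z_j),\qquad b_j:=A_j+2\sum_{i<j}A_i,$$
and $b_j$ increases in $j$. We know that $\sum_jA_jG_a(z_j)=\mathbb EX^a>0$. By Lemma A.3, there is thus an index $j_0$ with $G_a(z_j)<0$ for $j<j_0$ and $G_a(z_j)\ge0$ for $j\ge j_0$. The displayed sum is at least $b_{j_0}\mathbb EX^a>0$. ∎

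*Proof of Theorem 1.* Take $H$ from Lemma A.4. For every $x>0$,
$$H([x,1])\le x^{-1/2},\qquad\int_{[0,x]}x'\,dH(x')\le x^{1/2}.\tag{6}$$
Both follow from (5), since $\min(x',x'')\ge x$ on $[x,1]^2$ and $\min(x',x'')\ge x'x''/x$ on $[0,x]^2$.

***Part (i).*** Note that $y\Lambda^k=1$. Partition $[y,1]$ into consecutive intervals $B_j$ with endpoints $y\Lambda^{2j-2}$ and $\min\{y\Lambda^{2j},1\}$. There are $p$ of them if $k=2p$, and $p+1$ if $k=2p+1$. Put $A_j=y^{-1/2}\Lambda^{1-j}$. By (6), $H(B_j)\le A_j$.

For $j\le p$, set
$$z_j=\frac1{A_j}\int_{B_j}x\,dH(x)\in[0,P].$$
Complete $A_j^{-1}H|_{B_j}$ to a probability measure by adding an atom at zero. Jensen's inequality and (6) give
$$A_jG_a(z_j)\ge\int_{B_j}G_a\,dH,\qquad A_j^2z_j\le A_j\sqrt y\,\Lambda^j=\Lambda.\tag{7}$$
Define
$$w=\beta A_{p+1}+\sum_{j=1}^pA_j\mathbf 1\{\phi>u(z_j)\}.$$
After scaling and reversing the indices, this has the form (2).

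In the dominant setting, the constant rule $1$ has margin at least $\sup_xG_a(x)\ge0$. The constant term therefore contributes a margin of at least $\int_{B_{p+1}}G_a\,dH$. Also $A_{p+1}^2=\Lambda$ in this setting.

In both settings, then, $\mathbb EX^a\ge\int G_a\,dH\ge\sqrt y/3$. Each summand of $w$ has $L^2(\mu_*)$ norm at most $\sqrt\Lambda$ and height at most $y^{-1/2}$. Lemma A.5 with $\Theta=\Lambda$ gives $I_w(q)\ge y^{1+1/k}/(72(p+1)^2)$. Finally, $y^{1+1/k}\ge\varepsilon^{1+1/k}/16$.

***Part (ii).*** Let $\Theta=1+\frac14\log(1/y)$ and $F(x)=H([x,1])$. The function $F$ is constant on $[0,y]$, and $\int_0^1F^2=1$ by (5). By Cauchy–Schwarz,
$$W:=\int\sqrt x\,dH=\sqrt y\,F(y)+\int_y^1\frac{F(x)}{2\sqrt x}\,dx\le\sqrt\Theta.$$
The vector $(\int G_a\,dH)_a$ has at most $K-1$ coordinates. It is the mean of the bounded vectors $W\,(G_a(x)/\sqrt x)_a$ under the probability measure $\sqrt x\,dH/W$. It therefore lies in a polytope spanned by finitely many of them.

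Move it in the direction $(1,\dots,1)$ to the last point of the polytope. Carathéodory's theorem, applied in a supporting hyperplane, writes that point as a convex combination of at most $K-1\le p$ of the vectors. We obtain at most $p$ pairs $x_j\in[y,P]$, $\alpha_j>0$ with
$$\sum_j\alpha_j\sqrt{x_j}\le\sqrt\Theta,\qquad\sum_j\alpha_jG_a(x_j)\ge\frac{\sqrt y}3\quad\text{for every wrong }a.$$
Put $A_j=\lceil\alpha_j\rceil$ and $z_j=\alpha_jx_j/A_j$. By Lemma A.3, $A_jG_a(z_j)\ge\alpha_jG_a(x_j)$. The rule $w=\sum_jA_j\mathbf 1\{\phi>u(z_j)\}$ has norm at most $\sqrt\Theta+p$ and height at most $\sqrt{\Theta/y}+p$. Lemma A.5 gives
$$I_w(q)\ge\frac{y}{72(p+1)^2\Theta}\ge \frac{c\,\varepsilon}{\log(1/\varepsilon)}.$$
The heights lie in the finite set $\{1,\dots,\lceil\sqrt{\Theta/y}\rceil\}$, and unused cutoffs can be set to $1$. These rules thus belong to one family with $p$ knobs.

***Part (iii).*** In the indexing of part (i), the prescribed cutoff $t$ for the step of height $A_j$ satisfies $\mathbb P[\phi_1>t]=\min\{1,K\Lambda/A_j^2\}$. By dominance, the correct answer holds at least a $1/K$ share of this mass. So either $t$ retains all the mass, or $\mu_*((t,1])\ge\Lambda/A_j^2\ge z_j$ by (7).

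In both cases, dominance shows that the margin of $t$ is at least $G_a(z_j)$. The step has squared norm at most $K\Lambda$. Now apply Lemma A.5 with $\Theta=K\Lambda$. ∎

### A.4 Proofs for §3.2: lower bounds

#### A.4.1 Scores on which a family has few steps

Call a set of integers *$p$-sparse* if it is covered by $p$ pairs $\{j,j+1\}$. A grid $s_0<\dots<s_{m+1}$ in $[0,1]$ is *$(p,\eta)$-coarse* for $\mathcal F$ if
$$J(w,t):=\{0\le i\le t-2:\ w(s_{i+1})-w(s_i)>\eta\,w(s_t)\}$$
is $p$-sparse for all $w\in\mathcal F$ and all $t\le m$.

**Lemma A.6 (Coarse grids exist).** *Let $m\ge1$ and $0<\eta\le1/2$.*

*(i) Every family with $p$ knobs has a $(p,\eta)$-coarse grid inside $\Sigma:=\{1-1/j:j\ge1\}$.*

*(ii) The grid $s_i=\eta^{m+1-i}$ is $(0,\eta)$-coarse for the Boltzmann family.*

*Proof.* (i) Color a subset $u_1<u_1'<\dots<u_{p+1}<u_{p+1}'<s$ of $\Sigma$ red if some $w\in\mathcal F$ has $w(u_j')-w(u_j)>\eta w(s)$ for all $j$. Color it blue otherwise. By Ramsey's theorem, some infinite subset of $\Sigma$ has all its $(2p+3)$-subsets of one color.

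Suppose that the color is red. Choose points $u_1<u_1'<\dots<u_N<u_N'<s$ in this subset, and consider the $N$ tests $w(u_j')-w(u_j)>\eta w(s)$. Any $p+1$ of them are passed together by some rule in $\mathcal F$. A single rule passes at most $1/\eta$ of them, because it is nonnegative and nondecreasing. Hence
$$\binom N{p+1}\le C_{\mathcal F}N^p\,\eta^{-(p+1)},$$
which fails for large $N$.

So the color is blue. Take any $m+2$ points of the subset as the grid. Then $J(w,t)$ contains no $p+1$ indices at pairwise distance at least two. Covering it greedily from the left uses at most $p$ pairs.

(ii) Let $i\le t-2$, so that $s_{i+1}\le\eta s_t$. For every $\tau\ge0$,
$$\frac{e^{\tau s_{i+1}}-e^{\tau s_i}}{e^{\tau s_t}}\le\tau s_{i+1}e^{-\tau(s_t-s_{i+1})}\le\frac{s_{i+1}}{e\,(s_t-s_{i+1})}\le\frac{\eta}{e(1-\eta)}\le\eta.\qquad∎$$

#### A.4.2 Staircase queries

Fix $p\ge0$ and put $\kappa=1/(32(p+1))$. A *staircase query* is specified by a grid with $m\ge1$ and by between $1$ and $p+1$ wrong answers. Each wrong answer has a nondecreasing profile $g_a:\{0,\dots,m\}\to[-1,\kappa]$. On the cell $E_i=[s_i,s_{i+1})$, all score laws are uniform, with masses
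$$\mu_*(E_i)=\nu_i:=4^{-i}/Z,\qquad\mu_a(E_i)=(1-g_a(i))\,\nu_i.$$
The normalizer satisfies $2\le Z\le3(p+2)$ and does not depend on the grid points. The query is monotone. It is dominant if all profiles are nonnegative.

Write
$$\Delta_a:=\sum_{j=0}^m\nu_jg_a(j),\qquad\Gamma_a(i):=\sum_{j=i}^m\nu_j\,g_a(j)_+.$$
Here $\Delta_a$ is the margin of SC over $a$, and $\Gamma_a(i)$ bounds the margin of any cutoff at or above $s_i$. Call the query *evasive* if, for every $p$-sparse $J\subseteq\{0,\dots,m\}$, some wrong answer $a$ satisfies
$$\Delta_a\le\frac{2\kappa\,2^{-m}}Z,\qquad\Gamma_a(i)\le\frac{2\kappa\,2^{-m-i}}Z\quad\text{for all }i\in J.\tag{8}$$

**Lemma A.7 (Evasive queries are slow).** *Suppose that a staircase query is evasive and its grid is $(p,\eta)$-coarse for $\mathcal F$, with $\eta=\nu_m/(2m)$. Then*
$$1-V_w(n;q)\ge c\,\exp(-2n\,4^{-m})\qquad\text{for all }w\in\mathcal F,\ n\ge1.$$
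*For strictly positive $w$, the bound holds under any tie rule.*

*Proof.* Fix $w$ and $n$. Let $t$ be the largest index in $\{0,\dots,m\}$ with $4^t\le n$. Then
$$1\le n4^{-t}\le4+n4^{-m}.\tag{9}$$

***Step 1: remove the top correct rollouts.*** Put $T=\mu_*([s_t,1])$, so that $\nu_t\le T\le\frac43\nu_t\le\frac23$. Let $\Omega$ be the event that no correct rollout scores $s_t$ or more. It has probability $(1-T)^n\ge e^{-2nT}$, and the rollouts are i.i.d. given $\Omega$.

If $w(s_t)=0$, the correct answer has weight zero on $\Omega$. The error is then at least $\frac12e^{-2nT}$, and (9) finishes the proof. So assume that $w(s_t)>0$, and rescale to $w(s_t)=1$.

Let $J=J(w,t)$ and choose $a$ as in (8). Let $Y$ be the lead increment over $a$ for the clipped rule $\bar w=\min\{w,1\}$. On $\Omega$, clipping affects only wrong rollouts. Hence $\sum_iY_i<0$ implies that the correct answer strictly loses under $w$.

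Put $M=(1-T)\,\mathbb E[Y\mid\Omega]$ and $v=(1-T)\,\mathbb E[Y^2\mid\Omega]$. Then
$$M=\int\bar w\,d(\mu_*-\mu_a)-T,\qquad v\ge\int\bar w^2d\mu_a\ge\tfrac12\nu_i\,w(s_i)^2\quad(i\le t).\tag{10}$$

***Step 2: bound the margin.*** Let $h_i=w(s_{i+1})-w(s_i)$. Integrating over the level sets of $\bar w$ gives
$$\int\bar w\,d(\mu_*-\mu_a)\le w(s_0)\Delta_a+\sum_{i<t}h_i\Gamma_a(i).$$
The term $i=t-1$, if present, is at most $\frac43\kappa\nu_{t-1}\le\nu_t/2$. The terms with $i\le t-2$ and $i\notin J$ total at most $m\eta\le\nu_t/2$. Together, these terms are at most $T$.

By (10), $w(s_0)\le\sqrt{2Zv}$ and $h_i\le w(s_{i+1})\le2^{i+1}\sqrt{2Zv}$. Put $\zeta=\nu_t/2$, which is at most $v$ by (10). Since $|J|\le2p$, condition (8) gives
$$M\le(1+4p)\,\frac{2\kappa\,2^{-m}}Z\sqrt{2Zv}=4\kappa(1+4p)\sqrt{v\nu_m/2}\le\tfrac12\sqrt{\zeta v}.$$

***Step 3: assemble.*** Apply Lemma A.2 conditionally on $\Omega$, with $\zeta/(1-T)$ in place of $\zeta$. By (9) we may take $\lambda=1/(6(p+2))$. Since $1-T\ge1/3$,
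$$1-V_w(n;q)\ge c\,e^{-2nT-n\zeta}\ge c\,e^{-2n4^{-t}}\ge c\,e^{-8}\,e^{-2n4^{-m}}.\qquad∎$$

#### A.4.3 Two evasive constructions

Both constructions specify only $m$ and the profiles. Their properties hold on every grid.

**Lemma A.8 (Many answers).** *Let $p\ge0$, $k\in\{2p,2p+1\}$, and let $d\ge1$ be an integer. There is an evasive staircase query with $p+2$ answers and $m=1+(k+1)d$ on which some rule has rate at least $c\,4^{-kd}$. It is dominant when $k$ is odd.*

*Proof.* For $a=0,\dots,p$, let $i_a=1+(k-2a)d\ge1$. In particular $i_0=m-d$. Set
$$g_a(i)=\kappa\,2^{i_a-i_0}\,\mathbf 1\{i\ge i_a\}\quad(i\ge1),\qquad g_a(0)=\begin{cases}0,&k\text{ odd},\\-1,&k\text{ even}.\end{cases}$$

***Evasiveness.*** Summing a geometric series gives
$$\Gamma_a(i)\le\frac{4\kappa}{3Z}\,2^{i_a-i_0}\,4^{-\max(i,i_a)}=\frac{4\kappa}{3Z}\,2^{-i_0-i-|i-i_a|}.$$
The centers $i_a$ are $2d$ apart, so a pair $\{j,j+1\}$ meets at most one of the $p+1$ sets $\{i:|i-i_a|<d\}$. Given a $p$-sparse $J$, some $a$ therefore has $|i-i_a|\ge d$ for all $i\in J$. This proves the second bound in (8).

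If $k$ is odd, then $i_a>d$, and the same estimate bounds $\Delta_a=\Gamma_a(0)$. If $k$ is even, then $\Delta_a\le-\nu_0+\kappa\nu_0/3<0$.

***A good rule.*** Take
$$w=\sum_{a=0}^p2^{i_a-i_0}\,\mathbf 1\{\phi\ge s_{i_a}\}\le2.$$
It vanishes on $E_0$, and $\mu_a\le\mu_*$ on all other cells. The cell $E_{i_a}$ alone gives
$$\mathbb EX^a\ge\nu_{i_a}\,\kappa\,4^{i_a-i_0}=\kappa\nu_{i_0}.$$
Each summand of $w$ has squared $L^2(\mu_*)$ norm at most $\frac43\nu_{i_0}$, so $\mathbb E(X^a)^2\le3(p+1)^2\nu_{i_0}$. Lemma A.1 gives $I_w(q)\ge\kappa^2\nu_{i_0}/(12(p+1)^2)\ge c\,4^{-kd}$. ∎

**Lemma A.9 (Two answers).** *For every $p\ge0$ and $m\ge1$, there is an evasive dominant staircase query with two answers on which some rule has rate at least $c\,m4^{-m}$.*

*Proof.* Take $g(i)=\kappa2^{i-m}$. Then $\Gamma(i)\le2\kappa2^{-m-i}/Z$ for all $i$, and $\Delta=\Gamma(0)$. So (8) holds for every $J$.

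A rule equal to $2^{i-m}$ on $E_i$ has $|X|\le1$, $\mathbb EX=\kappa(m+1)\nu_m$ and $\mathbb EX^2\le2(m+1)\nu_m$. By Lemma A.1, its rate is at least $\kappa^2(m+1)\nu_m/8$. ∎

*Proof of Theorem 2.* Suppose first that $K\ge p+2$. Use Lemma A.8 with the largest $d$ such that $c\,4^{-kd}\ge\varepsilon$. Such a $d\ge1$ exists for small $\varepsilon$. Maximality gives $4^{-d}\le C\varepsilon^{1/k}$, and hence $4^{-m}\le C\varepsilon^{1+1/k}$.

Suppose instead that $K\le p+1$. Use Lemma A.9 with the largest $m$ such that $c\,m4^{-m}\ge\varepsilon$. Maximality gives $c\,(m+1)4^{-m-1}<\varepsilon$. This implies $m+1\ge\log_4(c/\varepsilon)$, and then $4^{-m}\le C\varepsilon/\log(1/\varepsilon)$ for small $\varepsilon$.

In both cases the query lies in $\mathcal S(\varepsilon)$ on every grid, and $4^{-m}\le C\rho(\varepsilon)$. Choose the grid by Lemma A.6(i) with $\eta=\nu_m/(2m)$, and apply Lemma A.7. ∎

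*Proof of Theorem 3.* Use Lemma A.8 with $p=0$ on the grid of Lemma A.6(ii), with $\eta=\nu_m/(2m)$. Then apply Lemma A.7.

For (i), take $k=1$ and choose $d$ as in the previous proof, so that $4^{-m}\le C\varepsilon^2$.

For (ii), take $k=0$. The good rule then has a rate bounded below by an absolute constant for every $d$. Choose $d$ so large that $2\cdot4^{-m}\le\delta$.

Boltzmann weights are positive, so the tie rule is irrelevant. Since scores are atomless, $V_\tau(n;q)\to V_\infty(n;q)$ as $\tau\to\infty$, which covers best-of-$n$. ∎

### A.5 Proof for §3.3: the minimax frontier

*Proof of Theorem 4.* ***Achievability.*** For $b\ge\ell$, drawing $\lfloor b/\ell\rfloor$ rollouts on every query is feasible. With the family of Theorem 1, inequality (1) gives
$$1-R^{\mathcal F}(b)\le K\exp\big(-c\,\rho(\varepsilon)\lfloor b/\ell\rfloor\big).$$
This proves the first inequality. The same argument with unrestricted rules gives $r\ge\varepsilon/\ell$. The middle inequality is the max–min inequality.

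***Converse.*** In the proof of Theorem 2, only the grid depends on $\mathcal F$, and it is a finite subset of the countable set $\Sigma$. Let $\mathcal Q$ give positive mass to the query on each such grid. Give every rollout length $\ell$.

Fix a family $\mathcal F$ with $p$ knobs. Let $q$ be its hard query, and let $\pi>0$ be the mass of $q$. If a feasible policy uses the random count $N$ on $q$, then $\pi\,\mathbb Ee^{\gamma\ell N}\le e^{\gamma b}$. By Jensen's inequality,
$$\mathbb EN\le\frac b\ell+\frac{\log(1/\pi)}{\gamma\ell}.$$
The rule and the count are drawn independently of the rollouts. Theorem 2 and a second use of Jensen's inequality bound the population error below by
$$\pi c\,\mathbb Ee^{-C\rho(\varepsilon)N}\ge\pi c\,\exp\Big(-C\rho(\varepsilon)\Big[\frac b\ell+\frac{\log(1/\pi)}{\gamma\ell}\Big]\Big).$$
Hence $r(\mathcal F,\mathcal Q)\le C\rho(\varepsilon)/\ell$ for every such $\mathcal F$. ∎
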